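# ROOT-$n$ INFERENCE IN NETWORK-STRUCTURED COX REGRESSION WITH GAUSSIAN COVARIATES: A THRESHOLD FOR EVERY NETWORK

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that the relevant covariates of a $p$-dimensional Cox model lie in a set of at most $s$ vertices of a known weighted network, and that the edges leaving this set weigh at most $b$. The signs and relative sizes of the effects are arbitrary. We determine, for every network and up to logarithmic factors, the sample size at which a single coefficient becomes estimable at the parametric rate. We assume Gaussian covariates with an unknown, well-conditioned covariance matrix, a linear predictor of bounded variance, and censoring independent of the covariates. The threshold is a packing number $D$ determined by the network, $s$ and $b$. If $D/n\to\infty$, root-$n$ inference is impossible. If $D\log^7(np)=o(n)$, it is achieved by a procedure that knows neither $s$ nor $b$. The procedure takes quasi-polynomial time, and polynomial time if $D\log^7(np)=o(n^{1-\epsilon})$ for a fixed $\epsilon>0$. Without a network, $D\asymp\min(s^2,p)$, which is the familiar square-root sparsity barrier. With a network, $D$ can be of order $s$. On vertex-transitive networks with $p\ge s^2$ and $s\log^2(np)=o(n)$, we also show that the minimax rate is $n^{-1/2}+\sqrt D/n$ up to logarithmic factors.

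*Key words and phrases:* Confidence interval, debiasing, gene network, graph partitioning, minimax lower bound, structured sparsity, survival data.

## 1. Introduction

Survival studies in cancer genomics record far more expression levels than patients. They are usually analyzed with the model of Cox (1972), in which the hazard given $\mathbf X\in\mathbb R^p$ is

$$\lambda(t\mid\mathbf X)=\lambda_0(t)\exp(\boldsymbol\beta_0^T\mathbf X).\tag{1.1}$$

Sun, Lin, Feng and Li (2014), building on Li and Li (2010), brought a gene network into (1.1) through a Laplacian penalty, which suits linked genes with effects of similar size. They closed by pointing to a weaker assumption, that linked genes tend to be relevant or irrelevant together, and observed that it is hard to exploit efficiently. We ask how much this assumption is worth.

For estimating the whole vector it is worth little. Even with a known support, $s$ free coefficients cost a squared error of order $s/n$, and the Lasso attains $s\log p/n$ under standard conditions (Huang et al. (2013)). For assessing one gene or one treatment there is much more to gain. Debiased estimators give intervals of length $O(n^{-1/2})$ only when $n$ exceeds $s^2$. This holds in linear regression (Zhang and Zhang (2014); van de Geer et al. (2014); Javanmard and Montanari (2014)) and in the Cox model (Fang, Ning and Liu (2017); Yu, Bradic and Samworth (2021)). In linear regression with large $p$ and unknown covariance, the requirement is necessary (Cai and Guo (2017)).

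Two lines of work are closest to ours. The first avoids the barrier by assuming a known covariance matrix or a sparse inverse (Javanmard and Montanari (2018); Bradic, Fan and Zhu (2022)). The second uses structure in the coefficients. Zhao and Shojaie (2016) and Wang and Loh (2020) exploit smoothness of the signed coefficients over a graph. Mitra and Zhang (2016) exploit group sparsity, which saves a logarithmic factor but still requires $s=o(\sqrt n)$. To our knowledge, it was not known whether network structure of the support alone can overcome the barrier, even in linear regression with disjoint groups.

We show that it can, and we determine when. For Gaussian covariates and independent censoring, under Conditions (C1) and (C2) below, the sample size needed for root-$n$ inference equals a packing number $D$ up to a power of $\log(np)$. This holds on every weighted network and requires no sparsity of the inverse covariance matrix. If the active genes form modules of size $m$, then $s^2$ is replaced by $s^2/m$. On a lattice it is replaced by the squared perimeter of the active set.

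The upper bound rests on *iterated debiasing*. The bias of a debiased estimator is a known linear functional of the unknown coefficients. We split this functional along a hierarchy of subnetworks, estimate each part by the same method, and repeat. Each round contracts the error by about $\sqrt{D/n}$. Repeated bias correction is familiar from higher-order influence functions (Robins et al. (2008)), but here the contraction comes from thresholding over the network. In linear regression, this argument needs only a restricted eigenvalue condition on the design.

Section 2 describes the method and Section 3 states the results. Section 4 evaluates the threshold on several networks, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Network-structured supports

Let $T$ and $T^c$ be the failure and censoring times, $\widetilde T=T\wedge T^c$, and $\Delta=I(T\le T^c)$. Since the sample will be halved, we suppose that $2n$ independent copies of $(\widetilde T,\Delta,\mathbf X)$ are observed. The target is the first coefficient $\beta_{01}$. We fix a time $\tau$ and a constant $\kappa\ge2$, whose roles are specified in Section 3. Put $\ell=\log(np)$. For a set $A$, the vector $\mathbf x_A$ agrees with $\mathbf x$ on $A$ and vanishes elsewhere.

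The network $G$ has vertex set $V=\{1,\dots,p\}$, $p\ge2$, and symmetric edge weights $w_{ii'}\ge0$. The boundary of $S\subset V$ is $\partial(S)=\sum_{i\in S,\,i'\notin S}w_{ii'}$. For $s\ge1$ and $b\ge0$, let

$$\mathcal S(s,b)=\{S\subset V:|S|\le s,\ \partial(S)\le b\}.$$

Let $\mathcal B(s,b)$ consist of the vectors whose support lies in $S\cup\{1\}$ for some $S\in\mathcal S(s,b)$. Thus $b$ limits the total weight of the edges on which the assumption of shared relevance fails.

For positive integers $g$ and $m$, call $A\subset V$ a *$(g,m)$-block* if $m\le|A|\le s/g$ and $\partial(A)\le b/g$. Any union of $g$ such blocks belongs to $\mathcal S(s,b)$. Define

$$D=\max\{g^2m:\ G\text{ contains }g^2\text{ disjoint }(g,m)\text{-blocks}\}.\tag{2.1}$$

Define $D^+$ in the same way, but requiring only $g$ disjoint blocks. If there is no block, set $D=D^+=1$. Clearly $D\le p$ and $D\le D^+\le s^2$. Taking $g=1$ shows that $|S|\le D$ for all $S\in\mathcal S(s,b)$.

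Informally, a block of $m$ coefficients with unknown signs can hide a squared norm of order $\sqrt m/n$, and $g$ active blocks can hide among $g^2$ candidates. The total that can be hidden is $\sqrt D/n$.

### 2.2. A hierarchy of subnetworks

Let $L=\lceil\log_2p\rceil$ and $m_h=2^{h-2}$. We construct nested partitions $\mathcal P_L=\{V\},\mathcal P_{L-1},\dots,\mathcal P_0$, in which clusters at level $h$ have at most $2^h$ vertices. The partition $\mathcal P_0$ consists of singletons.

To split $U\in\mathcal P_h$ for $h\ge2$, solve the following linear program over pseudometrics $d$ on $U$ with values in $[0,1]$:

$$\text{minimize}\sum_{\{i,i'\}\subset U}w_{ii'}d_{ii'}\quad\text{subject to}\quad\sum_{i'\in U}(1-d_{ii'})\le m_h\ \text{ for all }i\in U.\tag{2.2}$$

Draw a radius uniformly from $[1/4,1/2]$ and order $U$ uniformly at random. Assign each vertex to the first vertex in this order that lies within that radius of it. The resulting classes are the children of $U$. By the constraint in (2.2), each has at most $2m_h=2^{h-1}$ elements.

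Program (2.2) is a spreading-metric relaxation (Even et al. (1999)), and the rounding is that of Calinescu, Karloff and Rabani (2005). The idea of one hierarchy serving all cuts goes back to Räcke (2002).

We regard the clusters as the nodes of a tree. There are at most $p(L+1)\le p^2$ nodes, and $h(U)$ denotes the level of $U$. The *content* of $A\subset V$ is

$$H(A)=\min\Big\{\sum_{U\in\mathcal C}2^{h(U)/2}:\ \mathcal C\text{ is a family of clusters covering }A\Big\}.$$

Some clusters will be adjusted for exactly. Give $U\in\mathcal P_h$ the score

$$\varphi(U)=\min\Big\{\frac{\partial(A)}{|A|-m_h/2}:\ A\subset U,\ |A|>m_h/2\Big\},$$

where $\min\emptyset=\infty$. This is a parametric minimum cut problem (Gallo, Grigoriadis and Tarjan (1989)). At each level $1\le h\le L$, *select* the $N_h=\lfloor n\ell^{-3}2^{-h}\rfloor$ clusters of smallest score, or all clusters if there are fewer. Let $B$ be the union of $\{1\}$ and the selected clusters, so that

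$$|B|\le1+Ln\ell^{-3}.\tag{2.3}$$

The construction takes polynomial time and uses only $G$ and $n$.

### 2.3. Iterated debiasing

Consider first a linear relation $\mathbf y=\mathbb X\boldsymbol\theta+\boldsymbol\varepsilon$, where $\mathbb X$ is $n\times p$. Put $K=36\kappa$ and $\lambda=2K\sqrt{\ell/n}$. For $\mathbf u\in\mathbb R^p$, let $(\mathbf a(\mathbf u),\mathbf r(\mathbf u))$ solve

$$\text{minimize }\|\mathbf a\|_2\quad\text{subject to}\quad\mathbf u=n^{-1}\mathbb X^T\mathbf a+\mathbf r,\quad\mathbf r_B=\mathbf 0,\quad\|\mathbf r\|_\infty\le\lambda\|\mathbf u\|_2.\tag{2.4}$$

Both vectors are set to zero if (2.4) is infeasible. Apart from the constraint on $B$, this is essentially the program of Javanmard and Montanari (2014). Up to noise, $n^{-1}\mathbf a^T\mathbf y$ misses $\mathbf u^T\boldsymbol\theta$ by $\mathbf r^T\boldsymbol\theta$, where $\mathbf r$ is known.

Fix a depth $3\le k\le\log_2n$ and put

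$$\delta_j=8\sqrt k\,\lambda+\sqrt\kappa\,n^{-j/k}.$$

We define estimators $\Psi_j(\mathbf u)$ of $\mathbf u^T\boldsymbol\theta$ and $R_j(\mathbf r)$ of $\mathbf r^T\boldsymbol\theta$. Start with $\Psi_0\equiv0$, and proceed as follows for $j=0,\dots,k$.

*Step 1.* Given $\mathbf r$, form for each cluster $U$ the closed interval $I_U$ with center $\Psi_j(\mathbf r_U)$ and radius $\delta_j\|\mathbf r_U\|_2$.

*Step 2.* Moving up the tree, let $z_U$ be the point of $I_U$ nearest to the sum of $z_{U'}$ over the children $U'$ of $U$. At a leaf this sum is zero. Set $R_j(\mathbf r)=z_V$.

*Step 3.* Set $\Psi_{j+1}(\mathbf u)=n^{-1}\mathbf a(\mathbf u)^T\mathbf y+R_j(\mathbf r(\mathbf u))$.

Evaluating $\Psi_{k+1}(\mathbf u)$ or $R_k(\mathbf r)$ requires at most $2p^{2k}$ convex programs of the form (2.4). Given the initial vector, none of these programs involves $\mathbf y$.

### 2.4. The estimator for censored data

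Let $y=I(\widetilde T\ge\tau)$ and $\boldsymbol\Sigma=\operatorname{Cov}(\mathbf X)$, and define

$$\boldsymbol\theta=\boldsymbol\Sigma^{-1}E(\mathbf Xy),\qquad Q=\boldsymbol\theta^T\boldsymbol\Sigma\boldsymbol\theta.$$

For Gaussian covariates and independent censoring, $\boldsymbol\theta$ is proportional to $\boldsymbol\beta_0$ (Brillinger (1983); Li and Duan (1989)). We apply Section 2.3 to the matrix $\mathbb X$ and the vector $\mathbf y$ formed from the first $n$ subjects.

Let $\mathbf q$ be the average of $\mathbf Xy$ over the other $n$ subjects. Obtain $\mathbf r^*$ by truncating each entry of $\mathbf q_{B^c}$ to $[-\lambda,\lambda]$, and put $\mathbf u^*=\mathbf q-\mathbf r^*$. With $\mathbf e_1$ the first coordinate vector, set

$$\hat\theta_1=\Psi_{k+1}(\mathbf e_1),\qquad\widehat Q=\Psi_{k+1}(\mathbf u^*)+R_k(\mathbf r^*).\tag{2.5}$$

We recover the factor of proportionality from moments; Chen, Liu and Mukherjee (2024) use a similar device for generalized linear models. With $Z\sim N(0,1)$, define

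$$F(\mu,v)=E\exp(-e^{\mu+\sqrt vZ}),\qquad f=-\partial F/\partial\mu,\qquad\Gamma=(F,\ vf^2).$$

Let $-\log\widehat F$ be the Nelson–Aalen estimate of the marginal cumulative hazard at $\tau$. Let $\hat\pi$ be $\bar y/\widehat F$ truncated to $[1/\kappa,1]$, where $\bar y$ is the sample mean of $y$. Choose $(\hat\mu,\hat v)$ to minimize $\|\Gamma(\mu,v)-(\widehat F,\widehat Q/\hat\pi^2)\|_2$ over a grid of mesh $1/n$ in $\mathcal R=[-\log\kappa,\log\kappa]\times[0,\kappa]$. With $\hat f=f(\hat\mu,\hat v)$, the estimator and its standard error are

$$\hat\beta_1=-\frac{\hat\theta_1}{\hat\pi\hat f},\qquad\widehat{\mathrm{se}}=\frac{|\bar y-\widehat Q|^{1/2}\,\|\mathbf a(\mathbf e_1)\|_2}{n\hat\pi\hat f}.\tag{2.6}$$

## 3. Theoretical Properties

Let $\mathcal M(s,b)$ be the set of distributions that satisfy (1.1) with $\boldsymbol\beta_0\in\mathcal B(s,b)$, together with the following conditions.

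(C1) $\mathbf X\sim N(\mathbf 0,\boldsymbol\Sigma)$, the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/\kappa,\kappa]$, and $\boldsymbol\beta_0^T\boldsymbol\Sigma\boldsymbol\beta_0\le\kappa$.

(C2) $T^c$ is independent of $(T,\mathbf X)$, $\pi=P(T^c\ge\tau)\ge1/\kappa$, and $\Lambda_0(\tau)=\int_0^\tau\lambda_0(t)\,dt\in[1/\kappa,\kappa]$.

The covariance matrix, baseline hazard and censoring distribution are unknown. No relation between $\boldsymbol\Sigma$ and $G$ is assumed. The quantities $G,p,s,b$ and $k$ may vary with $n$. Constants $c,C>0$ depend at most on $\kappa$. Probabilities include the randomization of Section 2.2, and stochastic orders are uniform over $\mathcal M(s,b)$.

The first result connects the hierarchy with the packing numbers.

**Proposition 1** (Covering by clusters)**.** *For every network and every $S\in\mathcal S(s,b)$, the following hold.*

(a) *If $D\le n/(32\ell^3)$, then $E\,H(S\setminus B)\le C\ell^2\sqrt D$.*

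(b) *$S$ has a cover $\mathcal C$ by clusters of positive level such that $\sum_{U\in\mathcal C}2^{h(U)}\le4s$ and $E\sum_{U\in\mathcal C}2^{h(U)/2}\le C\ell^2\sqrt{D^+}$.*

The second result is deterministic. It uses the restricted eigenvalue inequality

$$\|\mathbf x\|_2\le K\big(n^{-1/2}\|\mathbb X\mathbf x\|_2+\sqrt{\ell/n}\,\|\mathbf x\|_1\big)\quad\text{for all }\mathbf x\in\mathbb R^p.\tag{3.1}$$

**Proposition 2** (Contraction of the bias)**.** *Let $\mathbf y=\mathbb X\boldsymbol\theta+\boldsymbol\varepsilon$ and $H=H(\operatorname{supp}(\boldsymbol\theta)\setminus B)$. Assume* (3.1)*, $\lambda\sqrt{|B|}\le1$, $\|\boldsymbol\theta\|_2\le\sqrt\kappa$, and $2\lambda H\le n^{-1/k}$. Fix $\mathbf u$, and fix $\mathbf r$ with $\mathbf r_B=\mathbf 0$. Assume that every weight vector $\mathbf a$ used in evaluating $\Psi_{k+1}(\mathbf u)$ and $R_k(\mathbf r)$ satisfies*

$$|\mathbf a^T\boldsymbol\varepsilon|\le4\sqrt{k\ell}\,\|\mathbf a\|_2.\tag{3.2}$$

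*Then*

$$|R_k(\mathbf r)-\mathbf r^T\boldsymbol\theta|\le2\delta_kH\|\mathbf r\|_\infty,\qquad|\Psi_{k+1}(\mathbf u)-\mathbf u^T\boldsymbol\theta-n^{-1}\mathbf a(\mathbf u)^T\boldsymbol\varepsilon|\le2\lambda\delta_kH\|\mathbf u\|_2.$$

For a unit vector $\mathbf u$, the remainder is of order $\sqrt k\,\ell H/n$, whereas the usual one-step bound is of order $\ell s/n$. A cluster of $m$ active genes contributes about $\sqrt m$ to $H$ but $m$ to $s$. This difference drives the main theorem.

**Theorem 1** (Root-$n$ inference)**.** *Assume that*

$$D\log^7(np)=o(n^{1-2/k}).\tag{3.3}$$

*Then the estimator* (2.6) *has the following properties.*

(a) (Honest intervals) *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$ and $\kappa$, such that*
$$\limsup_{n\to\infty}\ \sup_{\mathcal M(s,b)}P\big(|\hat\beta_1-\beta_{01}|>C_\alpha n^{-1/2}\big)\le\alpha.$$

(b) (Wald statistic) *Along any sequence in $\mathcal M(s,b)$ with $\beta_{01}=0$ or $\beta_{01}/\|\boldsymbol\beta_0\|_2\to0$, the ratio $(\hat\beta_1-\beta_{01})/\widehat{\mathrm{se}}$ converges in distribution to $N(0,1)$.*

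For fixed $k$ the running time is polynomial. For $k=\lfloor\log_2n\rfloor$ it is quasi-polynomial, and (3.3) becomes $D\log^7(np)=o(n)$.

The estimator does not use $s$ or $b$, and $D\le s^2$ for every $b$. At this larger depth, therefore, an uninformative network costs only logarithmic factors relative to the usual requirement.

Gaussian covariates are not needed in linear regression. Take a fixed design satisfying (3.1), independent errors with $Ee^{t\varepsilon_i}\le e^{t^2}$ for all $t$, and $\boldsymbol\theta\in\mathcal B(s,b)$ with $\|\boldsymbol\theta\|_2\le\sqrt\kappa$. A union bound gives (3.2) with probability tending to one. Under (3.3), the two propositions then yield, for any fixed unit vector $\mathbf u$,

$$\Psi_{k+1}(\mathbf u)-\mathbf u^T\boldsymbol\theta=n^{-1}\mathbf a(\mathbf u)^T\boldsymbol\varepsilon+o_P(n^{-1/2}).$$

The next theorem shows that the dependence on $D$ cannot be improved on any network, apart from logarithmic factors.

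**Theorem 2** (Lower bound)**.** *There is an absolute constant $c>0$ such that the following hold for all $G,n,s,b$, with $\epsilon_n=c\min\{1,\ n^{-1/2}+\sqrt D/n\}$.*

(a) *Every estimator $\tilde\beta_1$ satisfies $\sup_{\mathcal M(s,b)}P(|\tilde\beta_1-\beta_{01}|\ge\epsilon_n)\ge3/8$.*

(b) *Every interval with coverage at least $3/4$ throughout $\mathcal M(s,b)$ has length at least $\epsilon_n$, with probability at least $1/4$, at a distribution with $\boldsymbol\beta_0=\mathbf 0$ and $\boldsymbol\Sigma=\mathbf I$.*

Theorems 1 and 2 together locate the threshold. **Under (C1) and (C2), on every sequence of networks, root-$n$ inference is possible if $n/\{D\log^7(np)\}\to\infty$ and impossible if $n/D\to0$.**

The last result also covers sample sizes below the threshold. Its estimator uses exhaustive search and knows $s$ and $b$.

**Theorem 3** (Minimax rate)**.** *Assume $s\log^2(np)=o(n)$. For each $\alpha\in(0,1)$ there are an estimator $\check\beta_1$ and a constant $C_\alpha$ such that*

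$$\limsup_{n\to\infty}\ \sup_{\mathcal M(s,b)}P\Big\{|\check\beta_1-\beta_{01}|>C_\alpha\Big(\frac1{\sqrt n}+\frac{\ell^3\sqrt{D^+}}n\Big)\Big\}\le\alpha.$$

*If the weighted graph $G$ is vertex-transitive and $p\ge s^2$, then $D^+=D$. In that case the minimax rate is $n^{-1/2}+\sqrt D/n$, up to a factor of order $\ell^3$.*

## 4. Examples

All edges in this section have unit weight.

*No edges.* Singleton blocks give $D\asymp\min(s^2,p)$, the classical barrier.

*Regulatory modules.* Let $G$ consist of disjoint stars on $m_0\ge2$ vertices, each a transcription factor with its targets. This is the form of network simulated by Sun et al. (2014). For $m_0\le s$ and $b\le s$,

$$D\asymp\min\{p,\ s^2/m_0+b^2\}.$$

Whole stars and single targets give the lower bound. For the upper bound, a block with fewer than $m_0/2$ vertices has boundary at least its size. This forces $gm\le b$, so $g^2m\le b^2$. A larger block forces $g\le2s/m_0$, so $g^2m\le gs\le2s^2/m_0$.

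For example, take $m_0=n^{0.6}$, $s=n^{0.75}$, $b=n^{0.4}$, and $p$ polynomial in $n$. Then $D=O(n^{0.9})$, and root-$n$ inference is possible in polynomial time.

*Cycles.* For $2\le b\le s\le p/2$, we have $D\asymp\min(p,sb)$. Every block has boundary at least 2, so $g^2m\le gs\le sb/2$. Arcs attain the stated order.

*Lattices.* Consider a discrete torus with equal sides and fixed dimension $d_0\ge2$, and let $2d_0\le b\le s\le p/2$. Then $D\asymp\min(p,b^2)$, with constants depending on $d_0$. Singletons give the lower bound. The upper bound follows from $\partial(A)\gtrsim|A|^{1-1/d_0}\ge|A|^{1/2}$ for $|A|\le p/2$ (Bollobás and Leader (1991)). For a compact planar region, $b\asymp\sqrt s$ and $D\asymp s$.

## 5. Discussion

The assumption that neighbors share their relevance can save only a logarithmic factor in estimating the coefficient vector. It can nevertheless reduce the sample size needed for root-$n$ inference from about $s^2$ to about $s$. The packing number (2.1) measures this gain on every network.

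The results have limits. For survival outcomes, the upper bounds use Gaussian covariates and independent censoring in an essential way. The estimator mostly uses survival status at one time, so we make no claim of efficiency. Its cost grows like $p^{O(k)}$, and we have not studied it numerically. A logarithmic gap remains at the threshold. Finally, when $D^+$ is much larger than $D$, we locate the threshold but do not determine the rate for smaller samples.

## Appendix: Proofs

We begin with three lemmas.

**Lemma 1** (Balancing weights)**.** *Assume* (3.1)*, and let $B$ be any set with $\lambda\sqrt{|B|}\le1$. Then* (2.4) *is feasible for every $\mathbf u$, and $\|\mathbf a(\mathbf u)\|_2\le2K\sqrt n\,\|\mathbf u\|_2$.*

*Proof.* Since $K\sqrt{\ell/n}\,\|\mathbf x_B\|_1\le\|\mathbf x\|_2/2$, inequality (3.1) gives

$$\mathbf u^T\mathbf x\le\|\mathbf u\|_2\big(2Kn^{-1/2}\|\mathbb X\mathbf x\|_2+\lambda\|\mathbf x_{B^c}\|_1\big)\quad\text{for all }\mathbf x.$$

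The right side is the support function of the compact convex set

$$\{n^{-1}\mathbb X^T\mathbf a+\mathbf r:\ \|\mathbf a\|_2\le2K\sqrt n\|\mathbf u\|_2,\ \mathbf r_B=\mathbf 0,\ \|\mathbf r\|_\infty\le\lambda\|\mathbf u\|_2\}.$$

Hence this set contains $\mathbf u$. ∎

Lemma 1 holds for all $\mathbf u$ at once, so it applies to the design-dependent vectors of the recursion.

**Lemma 2** (Recovery of the scale)**.** *Assume* (C1) *and* (C2)*. Put $\mu_0=\log\Lambda_0(\tau)$, $v_0=\boldsymbol\beta_0^T\boldsymbol\Sigma\boldsymbol\beta_0$ and $f_0=f(\mu_0,v_0)$. Then $\boldsymbol\theta=-\pi f_0\boldsymbol\beta_0$. Moreover, for any estimator $\widehat Q$, we have $\hat\pi\hat f\ge c$ and*

$$|\hat\pi\hat f-\pi f_0|\le C|\widehat Q-Q|+O_P(n^{-1/2}).$$

*Proof.* We have $E(y\mid\mathbf X)=\pi\exp(-e^{\mu_0+\boldsymbol\beta_0^T\mathbf X})$. Gaussian integration by parts gives $E(\mathbf Xy)=-\pi f_0\boldsymbol\Sigma\boldsymbol\beta_0$, which proves the first claim. It also shows that $\Gamma(\mu_0,v_0)=(P(T\ge\tau),\,Q/\pi^2)$.

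The function $F$ is smooth up to $v=0$ and satisfies $F_v=F_{\mu\mu}/2$. The function $f(\cdot,v)$ is the positive density of $\log\mathcal E-\sqrt vZ$, where $\mathcal E$ is standard exponential and independent of $Z$. Direct differentiation gives

$$\det\nabla\Gamma=-f^3\{1+v(\log f)_{\mu\mu}\}.$$

The expression in braces is 1 when $v=0$. When $v>0$ it equals $\operatorname{Var}(Z\mid\log\mathcal E-\sqrt vZ=\mu)>0$.

Each level set of $F$ is the graph of a function $\mu(v)$, $v\ge0$. Along it, $vf^2$ has derivative $\det\nabla\Gamma/F_\mu>0$. Thus $\Gamma$ is injective with nonsingular derivative. Since $\mathcal R$ is compact and convex, the inverse of $\Gamma|_{\mathcal R}$ is Lipschitz.

Next, $Ey=\pi F(\mu_0,v_0)\ge c$. So, with probability tending to one, at least $cn/2$ subjects are at risk throughout $[0,\tau]$. The Nelson–Aalen error, stopped when the risk set falls below this size, is a martingale of variance $O(1/n)$. Therefore $\widehat F-P(T\ge\tau)$ and $\hat\pi-\pi$ are $O_P(n^{-1/2})$.

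The Lipschitz inverse now bounds $|\hat\mu-\mu_0|+|\hat v-v_0|$ by $C|\widehat Q-Q|+O_P(n^{-1/2})$. Finally, $f$ is Lipschitz and bounded below on $\mathcal R$. ∎

From now on, $\boldsymbol\varepsilon=\mathbf y-\mathbb X\boldsymbol\theta$. In the Cox model this vector is not centered given $\mathbb X$. The next lemma uses rotational symmetry in place of centering.

Call $\mathbf a$ *admissible* if $\mathbf a=\mathbb X\mathbf x$, where $\mathbf x$ depends only on $\mathbb X^T\mathbb X$ and on randomness independent of $(\mathbb X,\mathbf y)$. The solution of (2.4) lies in the column space of $\mathbb X$, and on that space the program involves $\mathbb X$ only through $\mathbb X^T\mathbb X$. Hence all weight vectors used in (2.5) are admissible.

Write $\boldsymbol\beta_0=\sqrt{v_0}\,\boldsymbol\nu$ with $\boldsymbol\nu^T\boldsymbol\Sigma\boldsymbol\nu=1$, taking $\boldsymbol\nu\propto\mathbf e_2$ if $\boldsymbol\beta_0=\mathbf 0$. Put $\boldsymbol\xi=\mathbb X\boldsymbol\nu$ and $\zeta=|\boldsymbol\xi^T\boldsymbol\varepsilon|/\|\boldsymbol\xi\|_2$. The subscript $\perp$ denotes projection onto the orthogonal complement of $\boldsymbol\xi$.

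**Lemma 3** (Rotation)**.** *Under* (C1) *and* (C2)*, $\zeta=O_P(1)$. For every admissible $\mathbf a$,*

$$\mathbf a^T\boldsymbol\varepsilon=\|\mathbf a_\perp\|_2\|\mathbf y_\perp\|_2W+(\mathbf a^T\boldsymbol\xi)(\boldsymbol\xi^T\boldsymbol\varepsilon)/\|\boldsymbol\xi\|_2^2,\tag{A.1}$$

*where $W$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Consequently, for $x>0$,*

$$P\{|\mathbf a^T\boldsymbol\varepsilon|>\|\mathbf a\|_2(\zeta+2\sqrt x)\}\le2e^{-x}.\tag{A.2}$$

*Proof.* The variables $\xi_i\varepsilon_i$ are independent and have bounded variance. They are centered by the definition of $\boldsymbol\theta$. Hence $\zeta=O_P(1)$.

By Lemma 2, $\mathbb X\boldsymbol\theta$ is a multiple of $\boldsymbol\xi$, so $\boldsymbol\varepsilon_\perp=\mathbf y_\perp$. The matrix $\mathbb X-\boldsymbol\xi(\boldsymbol\Sigma\boldsymbol\nu)^T$ has i.i.d. centered Gaussian rows and is independent of $(\boldsymbol\xi,\mathbf y)$. Given $(\boldsymbol\xi,\mathbf y)$, the law of $\mathbb X$ is therefore unchanged by $\mathbb X\mapsto\mathbf O\mathbb X$, for any orthogonal $\mathbf O$ that fixes $\boldsymbol\xi$.

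This map sends an admissible $\mathbf a$ to $\mathbf O\mathbf a$. The direction of $\mathbf a_\perp$ is thus conditionally uniform, which gives (A.1). Inequality (A.2) follows from $\|\mathbf y_\perp\|_2^2\le n$ and $P(|W|>t)\le2e^{-(n-1)t^2/2}$. ∎

**Proof of Proposition 1.** Call $U\in\mathcal P_h$ *full* if $|S\cap U|>m_h$. Every level-one cluster that meets $S$ is full. Hence the full clusters with no full ancestor have positive level and form a disjoint cover $\mathcal C$ of $S$, with $\sum_{\mathcal C}2^{h(U)}\le4|S|$. Call the sets $S\cap U$, $U\in\mathcal C$, *pieces*. Let $b_h$ be the sum of the boundaries of the pieces at level $h$.

We first bound $\sum_hb_h$. Let $U\in\mathcal P_h$, $h\ge2$, be a cluster that is not full, and let $A=S\cap U$. Modify the solution $d$ of (2.2) by setting distances within $A$ to zero and distances between $A$ and $U\setminus A$ to one. The result is a pseudometric, and it is feasible because $|A|\le m_h$. Optimality of $d$ gives

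$$\sum_{\{i,i'\}\subset A}w_{ii'}d_{ii'}\le\sum_{i\in A,\ i'\in U\setminus A}w_{ii'}.\tag{A.3}$$

The rounding separates $i$ from $i'$ with probability at most $4(1+\log p)d_{ii'}$. To see this, rank the vertices by their distance to $\{i,i'\}$. The vertex of rank $t$ can be the first to capture one of the pair, while missing the other, only if two independent events occur. It must precede all vertices of lower rank, which has probability $1/t$. The radius must also fall between its distances to $i$ and $i'$, which has probability at most $4d_{ii'}$. Summing over $t$ gives the bound.

An edge between different pieces is cut when some cluster that is not full is split. At each level, the right sides of (A.3) sum to at most $\partial(S)$. Therefore

$$E\sum_hb_h\le\{1+8L(1+\log p)\}\,b.$$

Put $q_h=1+b_h/b$, with $0/0=0$. Then $E\sum_{h=1}^Lq_h\le C\ell^2$.

For (a), fix a level $h$ and write $m=m_h$. Suppose that $t\ge1$ pieces at this level lie in unselected clusters. Then $tm\le s$ and $m<|S|\le D$. One of these pieces has boundary at most $b_h/t$, so its cluster has score at most $2b_h/(tm)$. The same bound holds for the $N_h$ selected clusters. We thus obtain $N_h+1$ disjoint sets $A$ with

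$$m/2<|A|\le4m\le4s/t,\qquad\partial(A)\le8b_h/t.$$

Let $g=\lfloor t/(8q_h)\rfloor$. If $g\ge1$, these sets have size at most $s/g$ and boundary at most $b/g$. By (2.1),

$$D\ge\tfrac12m\min\{g,\lfloor\sqrt{N_h+1}\rfloor\}^2.$$

On the other hand,

$$\tfrac12m\lfloor\sqrt{N_h+1}\rfloor^2\ge m(N_h+1)/8>n/(32\ell^3)\ge D.$$

Hence $g^2m\le2D$, which also holds when $g=0$. The $t$ clusters therefore contribute at most

$$t\,2^{h/2}\le16q_h(g+1)\sqrt m\le40q_h\sqrt D\tag{A.4}$$

to the content. The unselected members of $\mathcal C$ cover $S\setminus B$. Summing (A.4) over $h$ and taking expectations proves (a).

For (b), let $t$ count all pieces at level $h$, and define $g$ as before. At least $t/2\ge g$ of them have boundary at most $2b_h/t$, and their sizes lie in $(m,4m]$. Thus $g^2m\le D^+$, and (A.4) holds with $D^+$ in place of $D$. ∎

**Proof of Proposition 2.** We show by induction on $j\le k$ that

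$$|\Psi_j(\mathbf u')-\mathbf u'^T\boldsymbol\theta|\le\delta_j\|\mathbf u'\|_2\tag{A.5}$$

for every $\mathbf u'$ at which $\Psi_j$ is evaluated. For $j=0$, this follows from $\|\boldsymbol\theta\|_2\le\delta_0$.

Assume (A.5), and consider an evaluation of $R_j(\mathbf r')$, where $\mathbf r'_B=\mathbf 0$. Each $I_U$ contains $x_U=\boldsymbol\theta^T\mathbf r'_U$, so

$$|z_U-x_U|\le2\delta_j\|\mathbf r'_U\|_2\le2\delta_j\|\mathbf r'\|_\infty2^{h(U)/2}.$$

Projection onto $I_U$ cannot increase the distance to $x_U$, and $x_U$ is additive over children. At every internal node we therefore also have

$$|z_U-x_U|\le\sum_{U'\text{ child of }U}|z_{U'}-x_{U'}|.$$

At a leaf outside $\operatorname{supp}(\boldsymbol\theta)\setminus B$ we have $x_U=0$, so $0\in I_U$ and $z_U=0$.

Take an optimal cover of $\operatorname{supp}(\boldsymbol\theta)\setminus B$. Starting at the root, apply the second inequality until a member of the cover or a leaf is reached. Apply the first inequality at members of the cover. This gives

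$$|R_j(\mathbf r')-\mathbf r'^T\boldsymbol\theta|\le2\delta_jH\|\mathbf r'\|_\infty.\tag{A.6}$$

By Lemma 1 and (2.4), with $\mathbf a=\mathbf a(\mathbf u')$ and $\mathbf r'=\mathbf r(\mathbf u')$,

$$\Psi_{j+1}(\mathbf u')-\mathbf u'^T\boldsymbol\theta=n^{-1}\mathbf a^T\boldsymbol\varepsilon+\{R_j(\mathbf r')-\mathbf r'^T\boldsymbol\theta\}.\tag{A.7}$$

Lemma 1 and (3.2) bound the first term by $4\sqrt k\lambda\|\mathbf u'\|_2$. By (A.6), the second is at most $n^{-1/k}\delta_j\|\mathbf u'\|_2$ in absolute value. Since $n^{-1/k}\le1/2$, we have $4\sqrt k\lambda+n^{-1/k}\delta_j\le\delta_{j+1}$, which completes the induction. The conclusions follow from (A.6) and (A.7) with $j=k$. ∎

**Proof of Theorem 1.** We first check that the assumptions of Proposition 2 hold with probability tending to one.

Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, for a matrix with i.i.d. $N(\mathbf 0,\boldsymbol\Sigma)$ rows, with probability at least $1-Ce^{-cn}$,

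$$n^{-1/2}\|\mathbb X\mathbf x\|_2\ge\tfrac14\|\boldsymbol\Sigma^{1/2}\mathbf x\|_2-9\big(\max_i\Sigma_{ii}\big)^{1/2}\sqrt{(\log p)/n}\,\|\mathbf x\|_1\quad\text{for all }\mathbf x.$$

This implies (3.1) with $K=36\kappa$. By (2.3) and (3.3), $\lambda\sqrt{|B|}\to0$. Since $Q\le\operatorname{Var}(y)\le1$, both $\|\boldsymbol\theta\|_2$ and $\|\boldsymbol\Sigma\boldsymbol\theta\|_2$ are at most $\sqrt\kappa$.

Lemma 2 shows that $\boldsymbol\theta\in\mathcal B(s,b)$. As $1\in B$, Proposition 1(a) gives $H=O_P(\ell^2\sqrt D)$. Hence $\lambda Hn^{1/k}=o_P(1)$ by (3.3).

The estimators (2.5) use at most $6p^{2k}$ weight vectors, all admissible. Apply (A.2) to each with $x=3k\ell$. Since $P(\zeta\le\sqrt\ell/2)\to1$, a union bound gives (3.2).

Proposition 2 now applies. Because $k\le2\ell$, its remainder satisfies

$$2\lambda\delta_kH=O_P(\ell^{7/2}\sqrt D/n)=o_P(n^{-1/2}).$$

Using Lemma 1 and (A.2), we obtain

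$$\hat\theta_1-\theta_1=n^{-1}\mathbf a(\mathbf e_1)^T\boldsymbol\varepsilon+o_P(n^{-1/2})=O_P(n^{-1/2}).\tag{A.8}$$

Now consider $\widehat Q$. Since $|X_iy|\le|X_i|$, symmetrization bounds the moment generating function of $X_iy-E(X_iy)$ by $e^{2\kappa t^2}$. Therefore $\|\mathbf q-\boldsymbol\Sigma\boldsymbol\theta\|_\infty\le\lambda$ with probability tending to one. On this event,

$$\|\mathbf u^*\|_2\le\|\boldsymbol\Sigma\boldsymbol\theta\|_2+\lambda\sqrt{|B|}\le C.$$

Also $\mathbf r^*_B=\mathbf 0$ and $\|\mathbf r^*\|_\infty\le\lambda$. Proposition 2, Lemma 1 and (A.2) give $\widehat Q-\mathbf q^T\boldsymbol\theta=O_P(n^{-1/2})$. The variable $\mathbf q^T\boldsymbol\theta$ has mean $Q$ and variance at most $1/n$, so $\widehat Q-Q=O_P(n^{-1/2})$.

Part (a) follows from (A.8), Lemma 2 and the identity

$$\hat\beta_1-\beta_{01}=-\frac{\hat\theta_1-\theta_1+\beta_{01}(\hat\pi\hat f-\pi f_0)}{\hat\pi\hat f}.\tag{A.9}$$

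For (b), put $\mathbf a=\mathbf a(\mathbf e_1)$ and $\mathbf r=\mathbf r(\mathbf e_1)$. Since $1\in B$, we have $\mathbf a^T\mathbb X\mathbf e_1=n$. Hence $\|\mathbf a\|_2\ge c\sqrt n$ with probability tending to one. The vector $\boldsymbol\nu$ has at most $D+1$ nonzero entries, and $\nu_1\to0$. Thus, whenever (2.4) is feasible,

$$n^{-1}|\mathbf a^T\boldsymbol\xi|=|\nu_1-\mathbf r^T\boldsymbol\nu|\le|\nu_1|+\lambda\sqrt{\kappa(D+1)}\to0.$$

It follows that the cosine between $\mathbf a$ and $\boldsymbol\xi$ is $o_P(1)$.

Let $\sigma^2=Ey-Q$, which is at least $(Ey)^2\ge c$. Both $\|\mathbf y_\perp\|_2^2/n=(\|\boldsymbol\varepsilon\|_2^2-\zeta^2)/n$ and $\bar y-\widehat Q$ equal $\sigma^2+o_P(1)$. Since $\sqrt nW$ is asymptotically standard normal, (A.1) shows that so is $\mathbf a^T\boldsymbol\varepsilon/(\sigma\|\mathbf a\|_2)$.

Finally, $\beta_{01}\to0$, so the last term in the numerator of (A.9) is $o_P(n^{-1/2})$. Combining this with (A.8) proves (b). ∎

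**Proof of Theorem 2.** We perturb the covariance and the coefficients together, as Ren et al. (2015) and Cai and Guo (2017) do in Gaussian models. The prior is a block prior of the kind used in signal detection (Gayraud and Ingster (2012)). In addition, we adjust the baseline hazard so that the marginal law of $T$ does not change.

Rescale time so that $\tau=1$, and take $T^c\equiv1$. Let $P_0$ have $\boldsymbol\Sigma=\mathbf I$, $\boldsymbol\beta_0=\mathbf 0$ and $\lambda_0\equiv1$.

*The prior.* Suppose $D\ge2$, and take blocks attaining (2.1). We can avoid vertex 1 by lowering $m$ by one if $m\ge2$, and lowering $g$ by one otherwise. This gives $g^2$ disjoint subsets of $V\setminus\{1\}$, each of size exactly $m$, with $g^2m\ge D/4$. Any $g$ of them lie within one member of $\mathcal S(s,b)$.

Arrange these sets in $g$ rows of $g$, and choose one uniformly and independently from each row. Let $\boldsymbol\gamma\in\mathbb R^{p-1}$ have independent symmetric entries $\pm t/\sqrt{gm}$ on the chosen sets and zeros elsewhere. Then $\|\boldsymbol\gamma\|_2=t$. We take

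$$t^2=c_1\min\{1,\ g\sqrt m/n\}$$

for a small absolute constant $c_1$.

*The alternatives.* Write $\mathbf X=(X_1,\mathbf Z^T)^T$, and define $P_{\boldsymbol\gamma}$ by

$$\boldsymbol\Sigma=\begin{pmatrix}1&\boldsymbol\gamma^T\\ \boldsymbol\gamma&\mathbf I\end{pmatrix},\qquad\boldsymbol\beta_0=\begin{pmatrix}-t^2\\ \boldsymbol\gamma\end{pmatrix}.$$

Under $P_{\boldsymbol\gamma}$, the predictor $\eta=\boldsymbol\gamma^T\mathbf Z-t^2X_1$ is $N(0,t^2-t^4)$ and independent of $X_1$.

Let $\psi(x)=-\log E_{\boldsymbol\gamma}\exp(-xe^\eta)$, and take $\Lambda_0=\psi^{-1}$. Then $T$ is standard exponential and independent of $X_1$. Thus $O=(X_1,\widetilde T,\Delta)$ has the same law under $P_{\boldsymbol\gamma}$ and $P_0$.

Since $\psi'=1+O(t)$ on $[0,2]$, we have $\lambda_0=1+O(t)$ on $[0,1]$. The eigenvalues of $\boldsymbol\Sigma$ lie in $[1-t,1+t]$. Hence $P_{\boldsymbol\gamma}\in\mathcal M(s,b)$ when $c_1$ is small.

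*One observation.* The likelihood ratio factors as $\mathcal L_{\boldsymbol\gamma}=\mathcal L^{(1)}\mathcal L^{(2)}$. Here $\mathcal L^{(1)}$ is the ratio of the standard bivariate normal densities with correlations $t$ and $0$, evaluated at $(X_1,\boldsymbol\gamma^T\mathbf Z/t)$, and

$$\mathcal L^{(2)}=\{\lambda_0(\widetilde T)e^\eta\}^\Delta\exp\{\widetilde T-\Lambda_0(\widetilde T)e^\eta\}.$$

For small $t$, differentiating the normal density with respect to its correlation shows that $\mathcal L^{(1)}-1$ has $L^4(P_0)$ norm at most $Ct$. The same holds for $\mathcal L^{(2)}-1$, because $|\mathcal L^{(2)}-1|\le C(t+|\eta|)e^{2|\eta|}$ and $\eta\sim N(0,t^2+t^4)$ under $P_0$. Therefore $E_0(\mathcal L_{\boldsymbol\gamma}-1)^2\le Ct^2$.

Now $\mathcal L_{\boldsymbol\gamma}$ is a function of $(O,\boldsymbol\gamma^T\mathbf Z/t)$, and this function is the same for all $\boldsymbol\gamma$. Under $P_0$, $\mathbf Z$ is independent of $O$, and $E_0(\mathcal L_{\boldsymbol\gamma}\mid O)=1$. By Gebelein's (1941) inequality, square-integrable functions of two jointly normal variables with correlation $\varrho$ have correlation at most $|\varrho|$ in absolute value. Applying it conditionally on $O$ gives

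$$E_0(\mathcal L_{\boldsymbol\gamma}\mathcal L_{\boldsymbol\gamma'})\le1+\frac{|\boldsymbol\gamma^T\boldsymbol\gamma'|}{t^2}E_0(\mathcal L_{\boldsymbol\gamma}-1)^2\le1+C|\boldsymbol\gamma^T\boldsymbol\gamma'|.$$

*The mixture.* Let $\boldsymbol\gamma$ and $\boldsymbol\gamma'$ be independent draws, and put $x=g\sqrt m/t^2$. In each row they choose the same set with probability $1/g$, so

$$Ee^{x|\boldsymbol\gamma^T\boldsymbol\gamma'|}\le2\Big\{1+\frac{\cosh^m(m^{-1/2})-1}g\Big\}^g\le2\exp(e^{1/2}-1)<4.$$

Let $\chi^2$ be the divergence of the mixture of the laws $P_{\boldsymbol\gamma}^{\otimes2n}$ from $P_0^{\otimes2n}$. Since $n\le c_1x$, Jensen's inequality gives, for small $c_1$,

$$1+\chi^2\le Ee^{2Cn|\boldsymbol\gamma^T\boldsymbol\gamma'|}\le4^{2Cc_1}.$$

For small $c_1$, the total variation distance is thus at most $1/4$. The values of $\beta_{01}$ under the null and the mixture differ by $t^2\ge(c_1/2)\min(1,\sqrt D/n)$.

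For any $D$, we may instead use the single alternative $\boldsymbol\Sigma=\mathbf I$, $\lambda_0\equiv1$, $\boldsymbol\beta_0=c_1n^{-1/2}\mathbf e_1$. The bound on $\mathcal L^{(2)}$ again gives total variation at most $1/4$.

Take whichever alternative has the larger separation, and choose $c$ so that this separation is at least $2\epsilon_n$. The two error probabilities of any test sum to at least $3/4$, which proves (a). An interval as in (b) contains both values of $\beta_{01}$ with $P_0$-probability at least $1-3(1/4)$, which proves (b). ∎

**Proof of Theorem 3.** Take $B=\{1\}$. We construct a replacement for $R_k$.

Call a family of clusters of positive level *light* if $\sum2^{h(U)}\le4s$ and $\sum2^{h(U)/2}\le H_0$. With $H_0=C\ell^2\sqrt{D^+}/\alpha$, Proposition 1(b) and Markov's inequality show that the true set $S$ has a light cover with probability at least $1-\alpha/2$. We work on the event (3.1).

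Fix $\mathbf r$ with $r_1=0$, depending only on $\mathbb X^T\mathbb X$ and on randomness independent of $(\mathbb X,\mathbf y)$. Let $\mathcal C$ be a union of two light families. Let $J_h$ be the union of its members at level $h$, and let $t_h$ be the number of its members at levels $h$ or higher. Put $B_h=\{1\}\cup J_h\cup\dots\cup J_L$.

Starting from $\mathbf r^{(L)}=\mathbf r$, do the following for $h=L,\dots,1$. Put $\mathbf u_h=\mathbf r^{(h)}_{J_h}$. Solve (2.4) for $\mathbf u_h$ with $B_h$ in place of $B$, obtaining $(\mathbf a_h,\mathbf r'_h)$. Then set

$$\mathbf r^{(h-1)}=\mathbf r^{(h)}-\mathbf u_h+\mathbf r'_h.$$

Lemma 1 applies for large $n$, because $|B_h|\le8s+1$. By induction, $\mathbf r^{(h-1)}$ vanishes on $B_h$. Moreover,

$$\|\mathbf r^{(h-1)}\|_\infty\le(1+\lambda|J_h|^{1/2})\|\mathbf r^{(h)}\|_\infty,\qquad\lambda\sum_h|J_h|^{1/2}\le\lambda\sqrt{8sL}\to0.$$

Hence $\|\mathbf u_h\|_2\le2\|\mathbf r\|_\infty(t_h2^h)^{1/2}$ for large $n$. Define $\omega(\mathcal C)=n^{-1}\sum_h\mathbf a_h^T\mathbf y$. Telescoping gives

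$$\omega(\mathcal C)=(\mathbf r-\mathbf r^{(0)})^T\boldsymbol\theta+n^{-1}\sum_h\mathbf a_h^T\boldsymbol\varepsilon.$$

If $\mathcal C$ covers $S$, then $\boldsymbol\theta^T\mathbf r^{(0)}=0$.

The admissible vector $\mathbf a_h$ is determined by $h$ and the $t_h$ members at levels $h$ or higher. For each value $t\ge1$ of $t_h$, there are at most $Lp^{2t}$ possibilities. Apply (A.2) to each with $x=4t\ell$, and use Lemma 1. With probability tending to one, simultaneously for all $\mathcal C$,

$$n^{-1}\sum_h|\mathbf a_h^T\boldsymbol\varepsilon|\le C\lambda\|\mathbf r\|_\infty\sum_ht_h2^{h/2}\le C'\lambda\|\mathbf r\|_\infty H_0=:\rho.$$

The second inequality holds because each member $U$ contributes the geometric sum $\sum_{h\le h(U)}2^{h/2}$. Thus $|\omega(\mathcal C)-\mathbf r^T\boldsymbol\theta|\le\rho$ whenever $\mathcal C$ covers $S$.

Choose a light family $\widehat{\mathcal C}$ such that

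$$|\omega(\widehat{\mathcal C}\cup\mathcal C')-\omega(\widehat{\mathcal C})|\le2\rho\quad\text{for every light }\mathcal C'.$$

Set $R(\mathbf r)=\omega(\widehat{\mathcal C})$, or zero if there is no such family. A light cover of $S$ meets the requirement. Taking this cover as $\mathcal C'$ shows that $|R(\mathbf r)-\mathbf r^T\boldsymbol\theta|\le3\rho$.

In (2.5), replace $R_k$ by $R$, and replace $\Psi_{k+1}(\mathbf u)$ by $n^{-1}\mathbf a(\mathbf u)^T\mathbf y+R(\mathbf r(\mathbf u))$. As in the proof of Theorem 1, the errors of $\hat\theta_1$ and $\widehat Q$ are at most $C\lambda^2H_0+O_P(n^{-1/2})$ on the events above. Define $\check\beta_1$ by (2.6). Lemma 2 and (A.9) give the stated bound.

Finally, let $G$ be vertex-transitive with $p\ge s^2$, and let $A$ be a $(g,m)$-block. A uniformly random automorphic image of $A$ meets $N$ given images with probability at most $N|A|^2/p\le N/g^2$. We can therefore choose $g^2$ disjoint images one after another, and so $D=D^+$. ∎
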